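# A square-root-logarithmic approximation threshold for revenue management on bus networks with one transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network revenue management with independent, time-varying demand on networks of bus lines. Each line has at most $q$ legs, and each itinerary consists of at most $m$ rides on different lines. We give a linear program of polynomial size that treats every line as one non-separable subnetwork. With one transfer ($m=2$) and arbitrary capacities, its value is within a factor $O(\sqrt{\log q}\,(\log\log q)^3)$ of the optimal expected revenue, and a polynomial-time policy attains the same factor.

The exponent $1/2$ is optimal unless P = NP. For every $\eta>0$ and all sufficiently large $q$, approximating the optimal expected revenue within $(\log q)^{1/2-\eta}$ is NP-hard, even with unit capacities. In comparison, approximate linear programs based on subnetworks of $O(\log q)$ legs can be off by $\Omega(\log q/\log\log q)$. For fixed $m\ge3$, we place the best exponent between $1-1/m$ and $1-1/((m-1)^2+1)$, but do not determine it.

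*Keywords:* Revenue management; Approximate dynamic programming; Non-separability; Hardness of approximation

## 1. Introduction and literature review

On a bus line, many itineraries overlap, and the value of a seat on one leg depends on the seats left on the others. Laumer & Barz (2023) capture this dependence by grouping legs into non-separable subnetworks, and their experiments show that it matters. Their linear programs grow exponentially in the subnetwork size, however, and come without a performance guarantee. This raises the question of how much of the interaction between legs any tractable approximation can capture.

We answer this question, up to lower-order factors, for networks in which passengers change buses at most once. We make the following contributions:

1. We formulate a compact linear program with one subnetwork per line. It bounds the optimal expected revenue for arbitrary leg capacities.
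2. For fixed $m\ge 2$, we turn its solution into a policy that loses a factor of at most $(\log q)^{\beta_m+o(1)}$, where $\beta_m=1-1/((m-1)^2+1)$. In particular, $\beta_2=1/2$ (Theorem 1).
3. We prove that a factor $(\log q)^{1-1/m-\eta}$ is NP-hard to achieve for large $q$ (Theorem 2). For one transfer, no choice of basis functions that is solvable in polynomial time can therefore improve the exponent unless P = NP.
4. For comparison, we show that approximations built from subnetworks of logarithmic size lose a factor $(\log q)^{1-o(1)}$ already on a single line (Proposition 1).

### 1.1. Literature review

Approximate linear programs for network revenue management go back to Adelman (2007). Vossen & Zhang (2015) reduce the separable case to a compact program. Laumer & Barz (2023) and Adelman, Barz & Olivares-Nadal (2025) study non-separable basis functions. For general networks with at most $L$ legs per product, Ma, Rusmevichientong, Sumida & Topaloglu (2020) guarantee a fraction $1/(1+L)$ of the optimal revenue.

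More is known when every product is a single interval. Chawla, Miller & Teng (2019) lose $O(\log L/\log\log L)$ against the hindsight optimum. By Im & Wang (2011), this cannot be improved for that benchmark. Hu & Wu (2025) obtain a constant factor against the optimal policy when each passenger is assigned one seat. Their relaxation tracks maximal free intervals, as do Rusmevichientong, Sumida, Topaloglu & Bai (2023). Zhang, Li & Huh (2026) extend it to Markov chain choice.

None of these interval results covers transfers. To our knowledge, neither a sublogarithmic guarantee nor a hardness factor growing with $q$ was known for a fixed number of transfers. With known arrivals and unit capacities, the problem has a $2m$-approximation (Bar-Yehuda, Halldórsson, Naor, Shachnai & Shapira, 2006). The growing hardness factor in Theorem 2 is thus caused by uncertain demand.

We borrow several tools:

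- The flow constraints and the independent virtual seats follow Hu & Wu (2025).
- The conversion of leg capacities into seats is the online coloring rule of Kierstead & Trotter (1981).
- Filtering and bundling intervals by value appears in Chawla et al. (2019).
- The nested blocks adapt the example of Im & Wang (2011).
- The distribution in Section 5 is the long-code test of Khot, Kindler, Mossel & O'Donnell (2007), in the multi-query form of Manurangsi, Nakkiran & Trevisan (2016).

The new steps are the coordination of different lines through shared fare levels and the encoding of constraint satisfaction by connecting lines.

### 1.2. Outline

Section 2 states the model and examines small subnetworks. Section 3 introduces the linear program, and Section 4 derives a policy from it. Section 5 proves the hardness result. Longer proofs are in the appendices.

## 2. Preliminaries

### 2.1. Model

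There are legs $i\in\mathcal I$ with integer capacities $c_i\ge1$, products $j=1,\dots,J$ with consumption vectors $\mathbf a_j\in\{0,1\}^{\mathcal I}$, and periods $t=1,\dots,T$. At most one customer arrives per period, independently across periods. In period $t$, she requests product $j$ with probability $p_{t,j}$ and pays $f_{t,j}>0$ if accepted. The value function satisfies $v_{T+1}=0$ and
$$v_t(\mathbf r)=v_{t+1}(\mathbf r)+\sum_{j:\,\mathbf a_j\le\mathbf r}p_{t,j}\big(f_{t,j}+v_{t+1}(\mathbf r-\mathbf a_j)-v_{t+1}(\mathbf r)\big)^+ .$$
The optimal expected revenue is $Z=v_1(\mathbf c)$. We may assume $C:=\max_i c_i\le T$.

In an *$(m,q)$-instance*, the legs are partitioned into ordered *lines* $\mathcal I_1,\dots,\mathcal I_N$ of at most $q$ legs each. Every product uses between one and $m$ lines. On each of them it uses an interval of consecutive legs, called a *ride*.

A *request* is a pair $e=(t,j)$ with $p_{t,j}>0$. We write $t_e$, $p_e$ and $f_e$ for its period, probability and fare, $\mathcal N_e$ for its lines, and $P_{e,n}$ for its ride on line $n$. Logarithms have base 2, and $O_m(\cdot)$ hides factors that depend only on $m$.

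### 2.2. Small subnetworks

Laumer & Barz (2023) approximate $v_t$ by a sum of arbitrary functions of disjoint subnetworks and an affine function of the remaining legs. Their bound $Z_{NSEP}$ is the least value of $v_1(\mathbf c)$ over all such approximations that satisfy the Bellman equation with "$\ge$". By their Theorem 3, their compact programs give bounds at least as large as $Z_{NSEP}$. The separable and affine approximations are special cases.

A *nested line* has unit capacities and is divided into equally long $k$-*blocks* for each $k=0,\dots,K$. Every $k$-block with $k<K$ lies in a $(k+1)$-block, its *parent*. For $k<K$, the $k$-blocks are requested during a time window $k$. The windows follow each other in increasing order of $k$, and there are no other requests on the line.

Fix any policy. A $k$-block is *active* once two conditions hold: it was entirely free when window $k$ began, and some $k$-block with the same parent has been sold.

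**Lemma 1.** *On a nested line, every leg lies in at most one block that becomes active. Every sale of a $k$-block is the first such sale in its parent, or the sale of a block that is already active.*

*Proof.* If a leg lies in an active $k$-block, the parent contains a leg sold in window $k$. Every $k'$-block with $k'>k$ that contains the first leg contains this parent. It is therefore not free when window $k'$ begins. The second claim holds because a block that can be sold has been free all along. □

**Running Example.** Let $K\ge2$, $M=2K^4$ and $\lambda=1/(2K^3)$. Take a nested line with $q=M^K$ legs whose $k$-blocks have $M^k$ legs. For $k<K$, each $k$-block is requested in a period of its own, with probability $\lambda$ and fare $M^k$.

**Proposition 1.** *In the running example, $Z_{NSEP}\ge KZ/4$ for every choice of subnetworks with at most $K^2$ legs each.*

Here $K=\Theta(\log q/\log\log q)$, so the statement covers all subnetworks of size $O(\log q)$ for large $K$.

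*Proof.* First sales earn at most $Kq/M=\lambda q$. By Lemma 1, the active blocks have total length at most $q$, so the other sales earn at most $\lambda q$ in expectation. Hence $Z\le2\lambda q$.

With unit capacities, an affine leg is a subnetwork of size one. We construct state-action distributions period by period. Suppose that the marginal distribution of each subnetwork gives probability at least $1/2$ to full capacity. Then the marginals have a coupling in which all legs are free on an event of probability exactly $1/2$. Accept on this event, reject otherwise, and use the resulting marginals in the next period.

A subnetwork meets at most $K^3$ requested blocks. Its probability of full capacity thus stays at least $1-\lambda K^3/2=3/4$, so the construction can be continued. Now average the Bellman inequalities under these distributions. The expectation of an approximation depends only on the marginals, so the inequalities telescope to $Z_{NSEP}\ge\lambda Kq/2$. □

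## 3. A compact linear program with entire lines as subnetworks

Line $n$ receives the set $\mathcal S_n$ of auxiliary *seats* $s=(n,\sigma,\kappa)$, where $1\le\sigma\le\max_{i\in\mathcal I_n}c_i$ and $\kappa\in\{1,2,3\}$. We call $\kappa$ the *copy*. Seat $s$ exists on the legs with $c_i\ge\sigma$. A *gap* is a maximal interval on which the seat exists and is unoccupied. Seats are only a device of the analysis and of the policy; the model still has pooled leg capacities.

We use three kinds of variables:

- $\varrho_{t,s,A}$ is the probability that interval $A$ is a gap of $s$ at time $t$.
- $\xi_{e,s,A}$ is the probability that $A$ is a gap of $s$ at time $t_e$ and that $e$ would be placed there on arrival. It exists only for $s\in\mathcal S_n$ with $n\in\mathcal N_e$ and for $A\supseteq P_{e,n}$; other such terms are zero.
- $\mu_e$ is the probability that $e$ is accepted if it arrives.

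Write $A\prec_e A'$ if $A$ is a connected component of $A'\setminus P_{e,n}$. The program $\widehat P_{GAP}$ is
$$Z_{GAP}=\max_{\varrho,\xi,\mu\ge0}\ \sum_e p_ef_e\mu_e$$
subject to
$$\varrho_{1,s,A}=1_{\{A\text{ is a gap of the empty seat }s\}}\qquad\forall s,A, \tag{1}$$
$$\varrho_{t+1,s,A}=\varrho_{t,s,A}+\sum_{e:\,t_e=t}p_e\Big(\sum_{A':\,A\prec_eA'}\xi_{e,s,A'}-\xi_{e,s,A}\Big)\qquad\forall t,s,A,\tag{2}$$
$$\xi_{e,s,A}\le\varrho_{t_e,s,A}\qquad\forall e,s,A,\tag{3}$$
$$\sum_{s\in\mathcal S_n}\sum_A\xi_{e,s,A}=\mu_e\le1\qquad\forall e,\ n\in\mathcal N_e,\tag{4}$$
$$\sum_{e\text{ uses }i}p_e\mu_e\le c_i\qquad\forall i.\tag{5}$$
Its size is $O(T(N+mJ)Cq^2)$. As in the post-arrival reduction of Laumer & Barz (2023), subnetworks are linked only by common acceptance probabilities.

**Lemma 2.** $Z\le Z_{GAP}$.

The proof is in Appendix A.

Given a feasible solution, we can simulate a *virtual seat* for every $s\in\mathcal S_n$. Period $t$ has two steps:

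1. For every request $e$ of this period whose ride lies in a current gap $A$, the seat declares itself *willing* with probability $\xi_{e,s,A}/\varrho_{t,s,A}$.
2. The seat draws its own virtual arrival from the distribution of period $t$. It occupies the corresponding ride if it is willing.

Virtual seats are independent of each other and of the real customers.

By (1), (2) and induction, $A$ is a gap at time $t$ with probability $\varrho_{t,s,A}$. Seat $s$ is therefore willing for $e$ with probability $y_{e,s}:=\sum_A\xi_{e,s,A}$. This probability is zero unless $s$ exists on the entire ride. Each leg of a virtual seat is occupied at most once, so
$$\sum_{s\in\mathcal S_n}y_{e,s}=\mu_e,\qquad\sum_{e:\,i\in P_{e,n}}p_ey_{e,s}\le1\quad\forall s\in\mathcal S_n,\ i\in\mathcal I_n.\tag{6}$$

**Running Example.** There are three seats. Each virtual seat becomes a feasible policy when it is driven by the real arrivals. Hence $Z_{GAP}\le3Z$, whereas $Z_{NSEP}\ge KZ/4$.

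## 4. Corresponding policies

With transfers, several lines must be willing at the same time. Constraint (4) only makes them willing equally often. We now bound the resulting loss.

**Theorem 1.** *Fix $m\ge2$ and let $\beta_m=1-1/((m-1)^2+1)$. For every $(m,q)$-instance with $q\ge4$, there is a randomized policy, computable in polynomial time, whose expected revenue $R$ satisfies*
$$R\le Z\le Z_{GAP}\le O_m\big((\log q)^{\beta_m}(\log\log q)^{m+1}\big)\,R .$$

Let $Q=2mq$, let $D$ be the power of two with $\log Q\le D<2\log Q$, and let $\Lambda=1+\log D$. Then $4\le D\le Q$. Fix an integer $B\ge1$ with $U:=B^{m-1}\le D$.

Given an optimal solution, call $e$ *frequent* if $\mu_e\ge1/U$ and *rare* otherwise. Let $Z^F$ and $Z^R$ be the contributions of the two kinds to $Z_{GAP}$.

**Lemma 3.** *A polynomial-time policy earns at least $Z^F/O_m(\Lambda U^{m-1})$.*

**Lemma 4.** *A polynomial-time policy earns at least $Z^R/O_m(\Lambda^{m+1}D/B)$.*

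The proofs are in Appendices B and C. For frequent requests, independent lines agree often enough. For rare requests, there is much more demand than the linear program uses. We then open only a few fare levels, the same ones on all lines, and accept their requests at a higher rate.

*Proof of Theorem 1.* Choose $B=\lfloor D^{1/((m-1)^2+1)}\rfloor$. Then $U\le D$, $U^{m-1}\le D^{\beta_m}$ and $D/B\le2D^{\beta_m}$. One of $Z^F$ and $Z^R$ is at least $Z_{GAP}/2$. Use the corresponding policy and apply Lemma 2. □

If every ride has at most $L$ legs, the policy guarantee also holds with $2mL$ in place of $q$. Cut all lines every $2mL$ legs, using a common offset, and discard the products that are cut. A random offset preserves each product with probability at least $1/2$, so some offset preserves half of $Z$. Apply Theorem 1 to the offset with the largest $Z_{GAP}$.

## 5. A limit for all polynomial-time approximations

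**Theorem 2.** *Fix $m\ge2$ and $\eta>0$. For every sufficiently large $q$, it is NP-hard to approximate $Z$ on $(m,q)$-instances within a factor $(\log q)^{1-1/m-\eta}$. A randomized polynomial-time policy with this guarantee would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*This holds even if all capacities are one, fares do not depend on time, no line visits a station twice, and consecutive rides of an itinerary meet at a station.*

The arrival probabilities in the construction do depend on time.

**Corollary 1.** *For one transfer, the factor $(\log q)^{1/2+o(1)}$ is achievable in polynomial time. Unless P = NP, no polynomial-time computable bound achieves an exponent below $1/2$.*

By Lemma 1, a nested line must essentially choose one block length, so it acts as a variable with $K$ possible values. Connecting passengers then act as constraints between such variables.

### 5.1. A coordination problem

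A *unique game* is a bipartite multigraph with sides $\mathcal W$ and $\mathcal V$ and a permutation $\pi$ of $\{1,\dots,d\}$ on each edge. A labeling of the vertices satisfies an edge $(w,v)$ if $\pi$ maps the label of $w$ to the label of $v$. The *value* is the largest fraction of edges that can be satisfied. We use the following consequence of the 2-to-2 Games Theorem (Dinur, Khot, Kindler, Minzer & Safra, 2018; Khot, Minzer & Safra, 2023).

**Fact 1.** *For every $\gamma>0$, there is $d$ such that it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\gamma$.*

Fix $K\ge2$ and a rational $\rho\in(0,1/(2m)]$. A *point* is a pair $x=(v',y)$, where $v'$ is one of $\deg(v)$ clones of a vertex $v\in\mathcal V$ and $y\in\mathbb Z_K^d$. Let $\mathcal X$ be the set of points. We write $x+k$ for the point obtained by adding $k$ to every coordinate of $y$.

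Define a distribution $\mathcal D$ of tuples $(x_1,\dots,x_m)$ as follows. Draw $w\in\mathcal W$ with probability proportional to its degree, and draw $z\in\mathbb Z_K^d$ uniformly. Then, independently for each $s=1,\dots,m$:

1. Draw a uniform edge $(w,v)$ at $w$, with permutation $\pi$, and a uniform clone $v'$ of $v$.
2. Resample each coordinate of $z$ uniformly with probability $1-\rho$.
3. Move coordinate $i$ to position $\pi(i)$, for all $i$. Call the result $y$ and put $x_s=(v',y)$.

Each $x_s$ is uniform on $\mathcal X$.

A *cell* is a vector $a\in\{0,\dots,K-1\}^m$, and $a_{\le s}$ is its prefix of length $s$. A *strategy* $g$ assigns a function $g_b:\mathcal X\to[0,1]$ to each nonempty prefix $b$. It must satisfy $\sum_k g_{(b,k)}\le1$ pointwise for every prefix $b$ of length $0,\dots,m-1$. Its score is
$$\Phi(g)=\sum_a\mathbb E_{\mathcal D}\prod_{s=1}^m g_{a_{\le s}}(x_s+a_s).$$

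**Lemma 5.** *There is $\gamma>0$, depending only on $m$, $K$ and $\rho$, with the following properties.*

*(i) If the game has value at least $1/3$, there is $\chi:\mathcal X\to\mathbb Z_K$ such that, for every cell $a$,*
$$\Pr_{\mathcal D}[\chi(x_s+a_s)=a_s\ \forall s]\ge(\rho/3)^m/K.$$

*(ii) If the game has value at most $\gamma$, every strategy satisfies $\Phi(g)\le5^mK^{m^2\rho}+1$.*

The proof is in Appendix D.

### 5.2. The network

Put $M=4m^2K^m$ and $H=|\mathcal X|M^{K^m}$. For a prefix $b$, let $\ell(b)=\sum_s b_sK^{m-s}$.

**Periods.** The cells follow each other in increasing order of $\ell(a)$. Cell $a$ consists of $HM^{-\ell(a)}$ periods. Each has exactly one arrival, with fare $M^{\ell(a)}/H$. The fares of each cell thus sum to one.

**Lines.** For $s=1,\dots,m$ and each prefix $b$ of length $s-1$, create a *family* of $4mHM^{-\ell(b)-K^{m-s+1}}$ nested lines. Their $k$-blocks have $M^{kK^{m-s}}$ legs, and the $K$-block is the entire line. Since $\ell(b)+K^{m-s+1}\le K^m$, the number of lines is a multiple of $|\mathcal X|$. Assign equally many lines of the family to each point.

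Window $k$ of family $b$ consists of the cells with prefix $(b,k)$. The construction gives:

- The family has $4mHM^{-\ell(b,k)}$ many $k$-blocks, and the window has at most $2HM^{-\ell(b,k)}$ periods.
- The number of parents of $k$-blocks, multiplied by the largest fare in the window, equals $4m/M$.

**Requests.** In a period of cell $a$, draw $(x_1,\dots,x_m)$ from $\mathcal D$. Ride $s$ is an $a_s$-block, drawn uniformly and independently from the lines of family $a_{\le s-1}$ that are assigned to $x_s+a_s$. Marginally, it is uniform among all $a_s$-blocks of that family. The last ride determines the cell, so the fare depends only on the product.

For fixed $m$, $K$, $\rho$ and $d$, the instance can be written down in polynomial time.

### 5.3. Proof of Theorem 2

**Value at least $1/3$.** Take $\chi$ from Lemma 5(i). Accept a request of cell $a$ if $\chi(x_s+a_s)=a_s$ for all $s$ and none of its blocks has been requested before. A line assigned to $x$ then sells only $\chi(x)$-blocks, each at most once, so the policy is feasible.

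Given the current request, each of its blocks has been requested before with probability at most $2/(4m)$. Therefore
$$Z\ge\tfrac12(\rho/3)^mK^{m-1}.\tag{7}$$

**Value at most $\gamma$.** Fix any policy. Let $g_{(b,k)}(x)$ be the fraction of $k$-blocks that ever become active, among those of family $b$ assigned to $x$. By Lemma 1, $g$ is a strategy on every sample path.

Consider first the sales in which some ride is the first sale in its parent during its window. There are at most $mK^m$ pairs of a family and a window, so these sales earn at most $mK^m\cdot4m/M=1$.

In every other sale, all $m$ blocks are already active. In a period of cell $a$, the conditional probability of such an arrival, given the past, is
$$\mathbb E_{\mathcal D}\prod_s g^{\,\mathrm{now}}_{a_{\le s}}(x_s+a_s),$$
where $g^{\,\mathrm{now}}$ counts the blocks that are active so far. On every path, $g^{\,\mathrm{now}}\le g$. The fares of each cell sum to one, so these sales earn at most $\mathbb E\,\Phi(g)$ in expectation. Lemma 5(ii) yields
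$$Z\le5^mK^{m^2\rho}+2.\tag{8}$$

**Transfer stations.** All lines whose family has prefix length $s-1$ have the same block structure. Let them run along one common route $s$. A route has at most $q_0=M^{K^m}$ legs and at most $2q_0$ block positions.

For every block position on route $s$ and every block position on route $s+1$, create a transfer station. Insert it on route $s$ directly after the first block and on route $s+1$ directly before the second. In both cases, place it inside the parent of the block. Extend each ride to the stations at which its passenger transfers.

Two rides on a line still overlap exactly when one block contains the other. Since capacities are one, $Z$ is unchanged. No line visits a station twice, and each has at most $9q_0^2$ legs.

**Parameters.** Choose $\rho\le\eta/(2m)$, and let $K$ be the largest integer with $9q_0^2\le q$. Then $K=(\log q)^{1/m-o(1)}$. The ratio of (7) to (8) is
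$$(\log q)^{1-1/m-m\rho-o(1)}.$$
For large $q$, this exceeds $2(\log q)^{1-1/m-\eta}$, and Fact 1 gives NP-hardness.

Revenue never exceeds the constant $K^m$. Simulating a policy with the stated guarantee would therefore distinguish (7) from (8) with bounded error. □

## 6. Conclusion

For bus networks with one transfer, the worst-case benefit of tractable non-separability is now known up to lower-order factors. Small subnetworks can lose almost a factor $\log q$. Treating entire lines as subnetworks reduces this to about $\sqrt{\log q}$, and the exponent cannot be reduced further unless P = NP.

For two or more transfers, our exponents do not match. For $m=3$, they are $2/3$ and $4/5$. Our policies are designed for worst-case guarantees, have large constants, and have not been tested numerically. The hardness result leaves open the case of stationary demand.

## Appendix A. Proof of Lemma 2

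We place the rides accepted by an optimal policy on seats, without using future information. Fix a line with largest capacity $\bar c$. First present $\bar c-c_i$ dummy rides $\{i\}$ for each leg $i$. Then present the accepted rides in order of arrival.

Give each ride the least *rank* $k\ge1$ such that each of its legs lies in fewer than $k$ earlier rides of rank at most $k$. No leg lies in more than $\bar c$ rides, so $k\le\bar c$. The dummies on leg $i$ receive ranks $1,\dots,\bar c-c_i$. A real ride through $i$ therefore has $k>\bar c-c_i$. Thus $\sigma=\bar c+1-k$ is at most $c_i$ on all its legs.

By minimality, a ride of rank $k$ has a leg that lies in at least $k-1$ earlier rides of smaller rank. No other ride of rank $k$ contains this leg, because the later of the two would violate the rule. Order the rides of rank $k$ by these private legs.

Two overlapping rides are neighbors in this order, since their union contains every leg between their private legs. Each ride thus overlaps at most two others of its rank. On arrival, it can be given a copy $\kappa\in\{1,2,3\}$ that no overlapping ride of that rank has. Place it on seat $(n,\sigma,\kappa)$.

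Define $\varrho$, $\xi$ and $\mu$ as the probabilities described in Section 3. Constraints (1), (3) and (4) are immediate. Constraint (2) holds because the current arrival is independent of the past. Constraint (5) follows from the feasibility of the policy. The objective value is $Z$. □

## Appendix B. Proof of Lemma 3

Put $C_0=\lceil\log(4mq)\rceil$, $h=\lceil\ln(6C_0U)\rceil$ and $\delta=1/(4mh)$. Then $h=O_m(\Lambda)$ and $\delta\le1/6$. A ride is *wide* if all its legs have capacity at least $C_0$, and *narrow* otherwise. The policy rejects all rare requests.

**Step 1: Exposure.** Fix a request $e$ and a virtual seat $s$ on one of its lines $n$. Let $E_t$ be the sum of $p_{e'}$ over all requests $e'$ before period $t$ whose rides overlap $P_{e,n}$ and for which $s$ was willing.

Condition on the past and on the declarations in period $t$. If $P_{e,n}$ is free on $s$, it stays free with probability $1-(E_{t+1}-E_t)$. Since $(1-u)\exp(u)\le1$, the process
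$$1_{\{P_{e,n}\text{ is free at }t\}}\exp(E_t)$$
is a supermartingale. Hence $s$ is willing for $e$ with $E_{t_e}>h$ with probability at most $\exp(-h)$.

Say that $s$ *volunteers* for $e$ if it is willing and $E_{t_e}\le h$. For a narrow ride, fewer than $3C_0$ seats can be willing. By (6), the probabilities of volunteering for a frequent request sum to at least
$$\mu_e-3C_0\exp(-h)\ge\mu_e/2.$$
The seats are independent, so some seat volunteers with probability at least $1-\exp(-\mu_e/2)\ge\mu_e/4$.

**Step 2: The policy.** Each line independently draws a uniform mode in $\{0,1,2,3\}$.

- In mode 0, it *approves* each wide ride independently with probability $\mu_e$.
- In mode $\kappa\ge1$, it approves a narrow ride if a seat of copy $\kappa$ volunteers. The first such seat is *designated* for the ride.

No other rides are approved. Each line of a frequent request $e$ approves with probability at least $\mu_e/16$, independently of the other lines.

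A request is *live* if it arrives, all its lines approve, and an independent coin with success probability $\delta$ succeeds. Accept a live request unless one of the following occurs:

- One of its narrow rides overlaps the ride of an earlier live request with the same designated seat.
- A leg $i$ of one of its wide rides is used by at least $c_i$ earlier live requests.

This is feasible, because one copy has exactly $c_i$ seats on leg $i$.

**Step 3: Acceptance.** Condition on the modes, on the virtual seats, and on $e$ being live. Each narrow ride causes a rejection with probability at most $\delta h$.

For a leg $i$ of a wide ride, count the earlier arrivals that use $i$ and pass both the approval coin of this line and the $\delta$-coin. This count dominates the number of earlier live requests on $i$. It is a sum of independent indicators, one per period, with mean at most $\delta c_i$ by (5). It reaches $c_i$ with probability at most
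$$(\delta c_i)^{c_i}/c_i!\le(3\delta)^{c_i}\le2^{-C_0}.$$

The total rejection probability is at most $m\delta h+mq2^{-C_0}\le1/2$. Hence $e$ is accepted with probability at least
$$\frac{\delta p_e}{2}\Big(\frac{\mu_e}{16}\Big)^m\ge\frac{p_e\mu_e}{8mh\,16^m\,U^{m-1}}.\qquad\square$$

## Appendix C. Proof of Lemma 4

**Step 1: Splitting requests.** When a rare request $e$ with $\mu_e>0$ arrives, draw a seat $s_n$ on each of its lines, independently with probabilities $y_{e,s_n}/\mu_e$. Call the request together with its seats an *item* $u$. For fixed $m$, there are polynomially many items.

Let $p_u$ be the arrival probability of $u$ and $f_u$ its fare. Define its *mass* as $x_u=\mu_ep_u\le p_u/U$ and its *value* as $x_uf_u$. Its rides inherit this mass and value. The total value of all items is $Z^R$. By (6), the mass through each leg of each seat is at most one.

We will accept items whose rides are disjoint on every seat. In addition, each line draws one of the three copies uniformly. An accepted item is actually sold only if all its seats belong to the drawn copies. This ensures feasibility and retains at least a fraction $3^{-m}$ of the expected revenue.

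**Step 2: Fare levels.** Let $R_s$ be the total value on seat $s$, so $\sum_sR_s\le mZ^R$. Delete every item with $f_u<R_s/Q$ for one of its seats. A seat carries mass at most $q$, so the deleted value is at most $\sum_s qR_s/Q\le Z^R/2$.

A remaining ride on $s$ is *special* if $f_u>QR_s$, and *regular* otherwise. The special rides on $s$ form one *special group*, of mass at most $1/Q$.

The *level* of an item is $\lfloor\log f_u\rfloor$. The regular rides on one seat have at most $2\log Q+2\le3D$ different levels.

**Step 3: Regular groups.** Fix a seat and a level $k$. Let $\lambda_k(i)$ be the mass of its regular rides through leg $i$. The *class* of such a ride $P$ is the least $\theta\in\{1/D,2/D,4/D,\dots,1\}$ with $\min_{i\in P}\lambda_k(i)\le\theta$. There are $\Lambda$ classes.

A ride of class $\theta$ has mass at most $\theta$. Moreover, class $\theta$ has mass at most $2\theta$ through any leg $i$. Indeed, each of its rides through $i$ contains the nearest leg with $\lambda_k\le\theta$ weakly to the left of $i$, or the nearest such leg weakly to the right.

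Order the rides of class $\theta$ by their left ends. The *position* of a ride is the total mass of its predecessors. Rides with the same value of $\lfloor\text{position}/\theta\rfloor$ form a *regular group* $G$, and we write $\theta_G=\theta$. Each group has mass at most $2\theta_G$.

Call a ride *long* if the rides of its class whose left ends lie in it have total mass greater than $8m\theta$. If the class has mass $X$, exchanging the sums gives
$$\sum_u x_u\sum_{u':\ \text{left end of }u'\text{ lies in }u}x_{u'}\le2\theta X.$$
Long rides therefore have mass at most $X/(4m)$. Fares within a level differ by a factor of at most two, so long rides carry at most a fraction $1/(2m)$ of the value of the class. Delete all items with a long ride. Each item has at most $m$ rides, so value at least $Z^R/4$ remains.

A group *covers* a leg if one of its remaining rides contains it. Consider the first remaining ride of a class that contains leg $i$. Every later ride of that class through $i$ has its left end in this ride, and so does every ride between them in the order. Their positions thus differ by at most $8m\theta$. Consequently,
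$$\text{at most }8m+1\text{ groups of one level and class cover a given leg.}\tag{9}$$

If a group of level $k$ and class $\theta>1/D$ covers $i$, then $\theta<2\lambda_k(i)$. Summing over classes and over at most $3D$ levels gives, on each seat,
$$\sum_{G\text{ regular, covering }i}\theta_G\le(8m+1)\sum_k\Big(\frac1D+4\lambda_k(i)\Big)\le7(8m+1).\tag{10}$$

**Step 4: The policy.** Put
$$\alpha=\frac BD,\qquad\varepsilon=\frac1{2m(8m+1)(\Lambda+8)},\qquad\delta=2^{-(m+4)}.$$
Let $\theta_u^{\max}$ be the largest class of a regular ride of $u$, or $1/D$ if there is none. The quantity $\min(\theta_u^{\max},\alpha)$ takes at most $\Lambda$ values. Choose the value $\theta$ that carries the most item value, and keep only those items. Their total value is at least $Z^R/(4\Lambda)$.

For a regular group, let $o_G=\min(1,\theta_G/\theta)$. Then $o_G\ge1/(D\theta)\ge1/B$. At most $m-1$ regular groups of a kept item have $o_G<1$, because its largest class is at least $\theta$. Hence
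$$\pi_u:=\theta\prod_{G\text{ regular group of }u}o_G\ \ge\ \theta(D\theta)^{-(m-1)}\ \ge\ \frac{B^{-(m-2)}}D=\frac\alpha U.\tag{11}$$

Toss the following independent coins before the selling horizon:

- Each level is *on* with probability $\theta$. This coin is shared by all seats of all lines.
- Each regular group has a private coin with success probability $\varepsilon o_G$. The group is *open* if this coin succeeds and its level is on.
- Each special group is open with probability $\varepsilon$.

An item is *selected* if its level is on and all its groups are open. This has probability at least $\varepsilon^m\pi_u$. It is *clear* if, on each of its seats, no open group other than its own covers the left end of its ride.

A selected item that arrives becomes *live* with probability
$$\omega_u=\frac{\delta\alpha x_u}{\pi_up_u},$$
which is at most $\delta$ by (11). Accept an item if it is live and clear and no earlier live item shares a group with it.

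If two accepted rides overlapped on a seat, the left end of one would lie in the other. Both items are clear, so the rides would belong to the same group. This is excluded, and the accepted rides are disjoint.

**Step 5: Acceptance.** Condition on $u$ being live.

We first bound the probability that $u$ is not clear. A regular group of another level is open with probability $\varepsilon\theta o_G\le\varepsilon\theta_G$. Any other group that does not contain a ride of $u$ is open with probability at most $\varepsilon$. By (9) and (10), $u$ fails to be clear with probability at most
$$m\varepsilon\big(1+7(8m+1)+(8m+1)\Lambda\big)\le\tfrac12 .$$

Next we bound the expected number of earlier live items that share a group with $u$. By (11), $p_{u'}\omega_{u'}\le\delta Ux_{u'}$. Each special group of $u$ therefore contributes at most $\delta U/Q\le\delta$.

Now consider the items $u'$ whose set of regular groups shared with $u$ is exactly $S\neq\emptyset$. They have the level of $u$. Each is selected with conditional probability at most $\pi_{u'}/(\theta\prod_{G\in S}o_G)$. Their mass is at most $2\theta_S$, where $\theta_S=\min_{G\in S}\theta_G$. They contribute at most
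$$\frac{2\delta\alpha\,\theta_S}{\theta\prod_{G\in S}o_G}.\tag{12}$$
This expression is at most $2\delta$ in both possible cases:

1. Suppose $\theta_S\ge\theta$. Then the product equals one. Either $\theta=\alpha$ and $\theta_S\le1$, or $\theta=\theta_u^{\max}\ge\theta_S$ and $\alpha\le1$.
2. Suppose $\theta_S<\theta$. The factor $o_G$ of a group attaining $\theta_S$ cancels $\theta_S/\theta$. At most $m-2$ other factors are below one, and each is at least $1/B$. So (12) is at most $2\delta\alpha B^{m-2}=2\delta U/D\le2\delta$.

The total is at most $\delta(m+2^{m+1})\le1/4$. A live item is thus accepted with probability at least $1/4$. Unconditionally, $u$ is accepted with probability at least
$$\tfrac14p_u\omega_u\varepsilon^m\pi_u=\tfrac14\delta\alpha\varepsilon^mx_u.$$
The expected revenue is at least $3^{-m}\delta\alpha\varepsilon^mZ^R/(16\Lambda)$, which proves the lemma. □

## Appendix D. Proof of Lemma 5

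### D.1. Proof of part (i)

Take a labeling that satisfies at least a third of the edges. Let $\chi(v',y)$ be the coordinate of $y$ indexed by the label of $v$.

By Jensen's inequality, all $m$ sampled edges are satisfied with probability at least $3^{-m}$. Independently, with probability $\rho^m/K$, the coordinate of $z$ indexed by the label of $w$ is zero and is never resampled. In this case, $\chi(x_s+a_s)=a_s$ for all $s$.

### D.2. Proof of part (ii)

For $F:\mathbb Z_K^d\to[0,1]$, let $\mathsf TF(z)$ be the expectation of $F$ after each coordinate of $z$ is resampled with probability $1-\rho$. The operator $\mathsf T$ is positive semidefinite. Let $\mathrm{Inf}_i(F)$ be the expected variance of $F$ in coordinate $i$. Influences are convex in $F$ and do not increase under $\mathsf T$. Moreover, $\sum_i\mathrm{Inf}_i(\mathsf TF)\le\max_k k\rho^{2k}\le1$.

We use the noise stability theorem of Mossel, O'Donnell & Oleszkiewicz (2010, Theorem 4.4). Combined with Gaussian hypercontractivity, it gives the following.

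**Fact 2.** *For all $K\ge2$, $\rho\in(0,1)$ and $\varepsilon>0$, there is $\tau_0>0$, independent of $d$, such that every $F:\mathbb Z_K^d\to[0,1]$ with $\max_i\mathrm{Inf}_i(\mathsf TF)\le\tau_0$ satisfies*
$$\langle F,\mathsf TF\rangle\le(\mathbb EF)^{2/(1+\rho)}+\varepsilon.$$

**Step 1: A norm bound.** Choose $\varepsilon$ with $2\sqrt{3\varepsilon}=K^{-m}$, and let $\tau=\min(\tau_0,1)/m^2$. We claim that $\max_i\mathrm{Inf}_i(\mathsf TF)\le\tau$ implies
$$\|\mathsf TF\|_m\le4(\mathbb EF)^{1-m\rho}+1/K.\tag{13}$$

Let $Y=\|\mathsf TF\|_m$ and $F'=(\mathsf TF)^{m-1}$. Then $\mathbb EF'\le Y^{m-1}$. The map $u\mapsto u^{m-1}$ is $(m-1)$-Lipschitz on $[0,1]$, so $\mathrm{Inf}_i(F')\le(m-1)^2\tau\le\tau_0$. Fact 2 therefore applies to both $F$ and $F'$. By the Cauchy–Schwarz inequality,
$$Y^m=\langle F',\mathsf TF\rangle\le\sqrt{\langle F',\mathsf TF'\rangle\langle F,\mathsf TF\rangle}\le(Y^{m-1}\mathbb EF)^{1/(1+\rho)}+\sqrt{3\varepsilon}.$$
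If $Y>1/K$, the last term is at most $Y^m/2$. Rearranging then gives $Y^{1+m\rho}\le4\,\mathbb EF$. Since $1/(1+m\rho)\ge1-m\rho$, claim (13) follows.

**Step 2: Good vertices.** Fix a strategy $g$. Let $g_{b,v}(y)$ be the average of $g_b(v',y)$ over the clones of $v$. Let $F_{b,w}(z)$ be the average of $g_{b,v}(\pi z)$ over the edges at $w$, where $\pi z$ moves coordinate $i$ to position $\pi(i)$. Shifts preserve norms, so Hölder's inequality gives
$$\Phi(g)=\mathbb E_w\sum_a\mathbb E_z\prod_s(\mathsf TF_{a_{\le s},w})(z+a_s)\le\mathbb E_w\sum_a\prod_s\|\mathsf TF_{a_{\le s},w}\|_m.\tag{14}$$

Call $w$ *good* if $\mathrm{Inf}_i(\mathsf TF_{b,w})\le\tau$ for all $b$ and $i$. Since $g$ is a strategy, $\sum_k\mathbb EF_{(b,k),w}\le1$. For good $w$, (13) and concavity yield
$$\sum_k\|\mathsf TF_{(b,k),w}\|_m\le4K^{m\rho}+1\le5K^{m\rho}.$$
Sum over $a_m$, then over $a_{m-1}$, and so on. The sum over $a$ in (14) is then at most $5^mK^{m^2\rho}$ for good $w$. For any other $w$, it is at most $K^m$.

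**Step 3: Few vertices are not good.** Fix $b$. Give each $v$ a uniform label from the set of all $i$ with $\mathrm{Inf}_i(\mathsf Tg_{b,v})\ge\tau/2$, or any label if this set is empty. The set has at most $2/\tau$ elements.

If $\mathrm{Inf}_i(\mathsf TF_{b,w})>\tau$ for some $i$, give $w$ such a label $i$. By convexity, at least a fraction $\tau/2$ of the edges at $w$ satisfy $\mathrm{Inf}_{\pi(i)}(\mathsf Tg_{b,v})\ge\tau/2$. In expectation, the labeling thus satisfies at least a fraction $\tau^2/4$ of the edges at $w$.

The game has value at most $\gamma$, so such vertices $w$ have probability at most $4\gamma/\tau^2$. There are at most $mK^m$ prefixes. With $\gamma=\tau^2/(4mK^{2m})$, a vertex fails to be good with probability at most $K^{-m}$. These vertices contribute at most one to (14). □
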